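\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsthm,amsmath,url}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{clm}{Claim}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Polynomial coding gain from very small caches at linear subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider coded caching with $K$ users, uncoded placement and $F=K$ packets per file. The rainbow scheme of Xu, Xu, Ge and Liu has a coding gain polynomial in $K$ when each user stores $K^{\alpha}$ packets of each file, for $\alpha$ close to $1$. Graphs of Alon, Moitra and Sudakov give such a gain for every $\alpha>1/2$. In this paper we obtain it for every $\alpha\in(0,1]$. Our scheme is explicit, transmits only XORs of packets, and has rate at most $9K^{1-\alpha^{2}/(18\ln(10/\alpha))}$. The range of $\alpha$ is best possible when there are at least $K$ files. For $\alpha<1/3$, no placement delivery array or rainbow scheme with $F=K$ has gain above $2+o(1)$. We pass this barrier by delivering each color class through a matrix of low rank, which comes from the Croot--Lev--Pach lemma. For the binary version of our placement and at least $K$ files, we also prove that the delivery is optimal within a factor of two among all zero-error deliveries. The improvement concerns the cache size; we do not lower the rate in the regime of near constant rate.
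\end{abstract}

\section{Introduction}
Much of the content that a network carries at its busiest hours is available long before it is requested. Part of it can therefore be stored near the users in advance. Maddah-Ali and Niesen \cite{MAN} discovered that such storage also creates multicast opportunities. If each of $K$ users stores a fraction $t/K$ of the library, then a broadcast of $(K-t)/(t+1)$ files satisfies all of them. Their scheme cuts every file into $F=\binom{K}{t}$ packets. This number is called the subpacketization, and a large literature asks how much of the gain survives when it is small.

Most of this literature can be described by the placement delivery arrays (PDAs) of Yan et al. \cite{PDA}, or equivalently by the $(6,3)$-free hypergraphs of Shangguan et al. \cite{SZG}. Shanmugam et al. \cite{STD} used the Ruzsa--Szemer\'edi graphs of Alon et al. \cite{AMS} to obtain a near constant rate with $F=K$. Xu et al. \cite{XXGL} introduced a rainbow framework which contains all PDAs. From the colorings of Pach and Tomon \cite{PT} they derived a scheme with $F=K$ and rate $O(K^{\beta})$, in which a user stores $O(K^{\alpha})$ packets of each file. Here
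\begin{equation*}
\alpha=1-\frac{1}{18C^{6}\log C},\qquad \beta=\log_{C}\big(10C^{16/C}\log_{2}C\big),
\end{equation*}
and $C$ is a large constant. Other schemes with linear subpacketization come from Hamming distances \cite{ZCW,WPCWC} and from non-half-sum disjoint packings \cite{CWWC}.

The theorem of \cite{XXGL} thus saves a power of $K$ over the uncoded rate $K$, but only for $\alpha$ very close to $1$. We ask how small $\alpha$ can be. To the best of our knowledge, the best earlier answer comes from the second construction of Alon et al. \cite[Section 2.2]{AMS}, which gives rate $K^{1-\Omega(\varepsilon^{3})}$ for $\alpha=1/2+\varepsilon$. The counting bounds in \cite[Section 3.2]{AMS} show that induced matchings cannot go below $\alpha=1/3$. On the other hand, with no restriction on $F$, every $\alpha>0$ suffices.

We show that every $\alpha>0$ already suffices for $F=K$. Our results are the following.
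\begin{enumerate}
\item For all $K\geq F\geq2$ and $0<\alpha\leq1$, we construct a scheme with uncoded placement and binary linear delivery in which each user stores at most $F^{\alpha}$ packets of each file and the rate is at most
\begin{equation*}
9K\cdot F^{-\alpha^{2}/(18\ln(10/\alpha))}
\end{equation*}
(Theorem~\ref{thm:main}). The bound is uniform in $\alpha$. In particular, for $F=K$ the rate can be $o(K)$ while only $K^{o(1)}$ packets of each file are stored.
\item We show that no PDA or rainbow scheme can do this. If $F=K$ and $o(K^{1/3})$ packets of each file are stored, all these schemes have rate at least $(1/2-o(1))K$, even with the additional MDS step of \cite{XXGL} (Theorem~\ref{thm:barrier}). This part adapts the counting in \cite{AMS}.
\item For the binary version of our placement and a library of at least $K$ files, we prove that no zero-error delivery, linear or not, improves our rate by more than a factor of two (Theorem~\ref{thm:converse}).
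\end{enumerate}
The exponent that we gain is small, and we do not claim that it is optimal over all placements. For near constant rates, which need $\alpha$ close to $1$, the schemes of \cite{STD,XXGL} remain better than ours.

The ingredients of the construction have appeared before. The placement by Hamming balls and the grouping of missing packets into binary cubes are those of \cite[Section 2.2]{AMS}, and were used for caching by Wang et al. \cite[Construction 3]{WPCWC}. Both papers split each cube into cosets of an error-correcting code. We replace this step by a low-rank index code in the sense of Bar-Yossef et al. \cite{BBJK}, and bound its rank by the argument of Croot, Lev and Pach \cite{CLP}. Polynomials have been used in similar ways for matrix rigidity \cite{AW,DE} and for graphs which have small minrank but no short odd cycles \cite{Haviv,GH}; see also the storage codes of \cite{BSY}. What is new here is the combination, and its consequence for coded caching.

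Section~\ref{pre} fixes the model and proves the rank bound. Section~\ref{framework} describes the delivery in general terms. Section~\ref{existing} locates the rainbow schemes in this description and proves their limitation. The new schemes are in Section~\ref{new}, and the optimality of their delivery is in Section~\ref{optimal}. Section~\ref{conclusion} lists some open questions.

\section{Preliminary}\label{pre}
\subsection{Coded caching}
A server holds $N$ files $W_{1},\ldots,W_{N}$ and is connected to a set $X$ of $K$ users by an error-free broadcast link. Each file $W_n$ consists of $F$ packets $W_{n}^{(y)}$, indexed by $y\in Y$, which are binary strings of a common length.

In the placement phase, user $x$ is given a set $C_{x}\subseteq Y$ with $|C_{x}|\leq Z$, and stores $W_{n}^{(y)}$ for all $n\in[N]$ and $y\in C_{x}$. Thus a cache of $M=NZ/F$ files is enough. In the delivery phase, user $x$ asks for a file $W_{d_{x}}$, and the server broadcasts a message from which every user recovers its file with the help of its cache. The \emph{rate} $R$ is the length of this message for the worst demands, measured in files. We call $K/R$ the \emph{gain}, and say that it is \emph{polynomial} if it is $K^{\Omega(1)}$.

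The following converse holds for any subpacketization.
\begin{thm}[\cite{WTP,YMA}]\label{thm:known}
Let $N\geq K$, let $0\leq t\leq K$ be an integer, and suppose that $M/N\leq t/K$. Then every scheme with uncoded placement has $R\geq (K-t)/(t+1)$.
\end{thm}
For $F=K$ we may take $t=Z$. Hence, when $N\geq K$, a polynomial gain requires $Z=K^{\Omega(1)}$.

\subsection{A matrix of low rank on the binary cube}
We write $\dist(x,y)$ for the Hamming distance, $|u|$ for the Hamming weight of a binary vector $u$, and $H$ for the binary entropy function. Put
\begin{equation*}
V(d,r)=\sum_{i=0}^{r}\binom{d}{i},
\end{equation*}
with $V(d,-1)=0$. The next lemma is a special case of the argument in \cite{CLP}. We give the proof because it specifies the transmissions.

\begin{lem}\label{lem:rank}
Let $0\leq s\leq d$ be integers and $b=\lfloor s/2\rfloor$. There is a function $p:\mathbb{F}_{2}^{d}\to\mathbb{F}_{2}$ such that $p(0)=1$, $p(u)=0$ whenever $1\leq|u|\leq s$, and
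\begin{equation*}
\rank_{\mathbb{F}_{2}}\big(p(u+v)\big)_{u,v\in\mathbb{F}_{2}^{d}}\leq V(d,b)+V(d,s-b-1)\leq 2V(d,b).
\end{equation*}
\end{lem}
\begin{proof}
For $S\subseteq[d]$ write $u^{S}=\prod_{i\in S}u_{i}$, and define
\begin{equation*}
p(u)=\sum_{|S|\leq s}u^{S}.
\end{equation*}
If $|u|\leq s$, then exactly $2^{|u|}$ terms equal $1$. This proves the first two assertions.

Expanding the monomials gives
\begin{equation*}
p(u+v)=\sum_{\substack{S\cap T=\emptyset\\ |S|+|T|\leq s}}u^{S}v^{T}.
\end{equation*}
A term with $|T|>b$ has $|S|\leq s-b-1$. Therefore
\begin{equation}\label{eq:split}
p(u+v)=\sum_{|T|\leq b}f_{T}(u)\,v^{T}+\sum_{|S|\leq s-b-1}u^{S}\,g_{S}(v),
\end{equation}
where
\begin{equation*}
f_{T}(u)=\sum_{\substack{S:\ S\cap T=\emptyset\\ |S|\leq s-|T|}}u^{S},\qquad
g_{S}(v)=\sum_{\substack{T:\ S\cap T=\emptyset\\ b<|T|\leq s-|S|}}v^{T}.
\end{equation*}
Each summand in (\ref{eq:split}) is a matrix of rank at most one, and $s-b-1\leq b$.
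\end{proof}

\section{A rank framework}\label{framework}
Fix a placement. Call $(x,y)\in X\times Y$ a \emph{missing pair} if $y\notin C_{x}$; it stands for the packet $W_{d_{x}}^{(y)}$ that user $x$ has to receive. As in \cite{XXGL}, we color the missing pairs. We then treat each color class as an index coding problem and solve it by the method of \cite{BBJK}.

\begin{dfn}\label{def:fit}
Let $\Gamma$ be a set of missing pairs. A matrix $P\in\mathbb{F}_{2}^{\Gamma\times\Gamma}$ \emph{fits} $\Gamma$ if its diagonal entries are $1$ and
\begin{equation*}
P\big((x,y),(x',y')\big)=0\qquad\text{whenever }(x',y')\neq(x,y)\text{ and }y'\notin C_{x}.
\end{equation*}
\end{dfn}

\begin{dfn}[Rank scheme]\label{def:scheme}
Suppose that we are given sets $C_x$, a coloring $\Phi$ of the missing pairs, and a matrix $P_{\Gamma}$ fitting each color class $\Gamma$.
\begin{enumerate}
\item \textbf{Placement phase:} User $x$ stores the packets indexed by $C_{x}$.
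\item \textbf{Delivery phase:} For each class $\Gamma$ and each vector $c$ in a fixed basis of the row space of $P_{\Gamma}$, the server broadcasts
\begin{equation*}
\bigoplus_{(x',y')\in\Gamma}c(x',y')\,W_{d_{x'}}^{(y')}.
\end{equation*}
\end{enumerate}
\end{dfn}

\begin{lem}\label{lem:scheme}
A rank scheme satisfies all demands, and its rate is $\frac1F\sum_{\Gamma}\rank P_{\Gamma}$.
\end{lem}
\begin{proof}
Let $(x,y)\in\Gamma$. The row of $P_{\Gamma}$ indexed by $(x,y)$ is a sum of basis vectors, so user $x$ can compute
\begin{equation*}
\bigoplus_{(x',y')\in\Gamma}P_{\Gamma}\big((x,y),(x',y')\big)\,W_{d_{x'}}^{(y')}.
\end{equation*}
One term is $W_{d_{x}}^{(y)}$. Every other term with a nonzero coefficient has $y'\in C_{x}$, and the user removes it using its cache. The class $\Gamma$ costs $\rank P_\Gamma$ packets.
\end{proof}

\section{Existing schemes under the rank framework}\label{existing}
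\subsection{Rainbow schemes have rank one}
Call a coloring of the missing pairs \emph{strong} if any two distinct pairs $(x,y)$ and $(x',y')$ of the same color satisfy $y'\in C_{x}$ and $y\in C_{x'}$. This says exactly that the all-ones matrix fits every class, so that one XOR serves the whole class. The symbols of a PDA form a strong coloring, and so do the colors in a rainbow scheme of \cite{XXGL}.

The framework of \cite{XXGL} has an optional second step, in which these XORs are combined by an MDS matrix. For every user $x$ with $C_x\neq Y$, the number of rows of this matrix is at least the number of colors that occur on missing pairs $(x',y')$ with $y'\notin C_{x}$.

\subsection{The limit of rainbow schemes}
\begin{thm}\label{thm:barrier}
Let $1\leq Z<F$ and $\mu=Z/F$. Every scheme given by a strong coloring, with or without the MDS step, has
\begin{equation*}
R\geq K\Big(\frac12-\frac{3\mu}{2}-\sqrt{KF\mu^{3}}\Big).
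\end{equation*}
In particular, if $F=K$ and $Z=o(K^{1/3})$, then $R\geq(1/2-o(1))K$.
\end{thm}
\begin{proof}
Let $|\Phi|$ be the number of colors and put $\lambda=\sqrt{K/Z}$. Call $y\in Y$ \emph{heavy} if it lies in $C_x$ for more than $\lambda$ users $x$, and \emph{light} otherwise. Use the same words for a missing pair $(x,y)$. There are at most $KZ/\lambda$ heavy indices, and hence at most $K^{2}Z/\lambda$ heavy pairs.

Suppose that a light pair $(x,y)$ shares its color with two other light pairs $(x',y')$ and $(x'',y'')$. Then
\begin{equation*}
y'\in C_{x},\qquad y'\in C_{x''},\qquad y\in C_{x''}.
\end{equation*}
Given $x$, there are at most $Z$ choices for $y'$, then at most $\lambda$ for $x''$, and then at most $Z$ for $y$. So there are at most $KZ^{2}\lambda$ such pairs $(x,y)$. At most $2|\Phi|$ light pairs remain. Counting all missing pairs, we get
\begin{equation*}
K(F-Z)\leq2|\Phi|+\frac{K^{2}Z}{\lambda}+KZ^{2}\lambda=2|\Phi|+2(KZ)^{3/2}.
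\end{equation*}
For a fixed user $x$, at most $KZ$ pairs $(x',y')$ have $y'\in C_{x}$. Thus the MDS step saves at most $KZ$ transmissions, and
\begin{equation*}
RF\geq|\Phi|-KZ\geq\frac{K(F-Z)}{2}-KZ-(KZ)^{3/2}.
\end{equation*}
Dividing by $F$ completes the proof.
\end{proof}

\begin{rmk}
At memory ratio $\mu=K^{\alpha-1}$ with $\alpha<1$ fixed, Theorem~\ref{thm:barrier} shows that a PDA needs $F=\Omega(K^{2-3\alpha})$ even to reach gain $3$.
\end{rmk}

\section{New schemes for coded caching}\label{new}
\subsection{The cube scheme}
\begin{dfn}[Cube scheme]\label{def:cube}
Let $q\geq2$ and $0\leq D<m$ be integers. Put $X=Y=\{0,1,\ldots,q-1\}^{m}$, so that $K=F=q^{m}$.
\begin{enumerate}
\item \textbf{Placement phase:} Let $C_{x}=\{y\in Y:\dist(x,y)\leq D\}$.
\item \textbf{Delivery phase:} Color a missing pair by the sequence of sets
\begin{equation*}
\Phi(x,y)=\big(\{x_{1},y_{1}\},\ldots,\{x_{m},y_{m}\}\big).
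\end{equation*}
Consider a class $\Gamma$, and let $i_{1}<\cdots<i_{d}$ be the positions at which its color has a set of size two. Then $d>D$, and we call $d$ the \emph{dimension} of $\Gamma$. Label $(x,y)\in\Gamma$ by the vector $u\in\mathbb{F}_{2}^{d}$ in which $u_{j}=1$ if and only if $x_{i_{j}}>y_{i_{j}}$. This identifies $\Gamma$ with $\mathbb{F}_{2}^{d}$. Deliver $\Gamma$ as in Definition~\ref{def:scheme} with
\begin{equation*}
P_{\Gamma}=\big(p(u+v)\big)_{u,v\in\mathbb{F}_{2}^{d}},
\end{equation*}
where $p$ is given by Lemma~\ref{lem:rank} with $s=d-D-1$.
\end{enumerate}
\end{dfn}

To state the rate, let $\xi_{1},\ldots,\xi_{m}$ be independent random variables with
\begin{equation*}
\Pr[\xi_{i}=0]=\frac1q,\qquad\Pr[\xi_{i}=1]=\Pr[\xi_{i}=-1]=\frac{q-1}{2q},
\end{equation*}
and define $\tau_{q}(m,D)=\Pr[\xi_{1}+\cdots+\xi_{m}>D]$.

\begin{thm}\label{thm:cube}
For any number of files, the cube scheme is a coded caching scheme with
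\begin{equation*}
K=F=q^{m},\qquad Z=\sum_{i=0}^{D}\binom{m}{i}(q-1)^{i},\qquad
R\leq2K\tau_{q}(m,D)\leq2K\exp\Big(-\frac{(D+1)^{2}}{2m}\Big).
\end{equation*}
\end{thm}
\begin{proof}
The value of $Z$ is the size of a Hamming ball. We next check that Lemma~\ref{lem:scheme} applies.

\begin{clm}\label{clm:fit}
The matrix $P_{\Gamma}$ fits $\Gamma$.
\end{clm}
\begin{proof}[Proof of Claim~\ref{clm:fit}]
The diagonal entries are $p(0)=1$. Let $(x,y)$ and $(x',y')$ be distinct members of $\Gamma$ with labels $u$ and $v$. Outside the positions $i_{1},\ldots,i_{d}$, the words $x$ and $y'$ agree. At position $i_{j}$, both $(x_{i_j},y_{i_j})$ and $(x'_{i_j},y'_{i_j})$ are orderings of the same two symbols. So $x_{i_{j}}=y'_{i_{j}}$ if and only if these orderings are opposite, that is, $u_{j}\neq v_{j}$. Hence
\begin{equation}\label{eq:distance}
\dist(x,y')=d-|u+v|.
\end{equation}
If $y'\notin C_{x}$, then (\ref{eq:distance}) gives $1\leq|u+v|\leq d-D-1=s$, and so $p(u+v)=0$.
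\end{proof}

It remains to count the transmissions. There are $q^{m}\binom{m}{d}(q-1)^{d}$ pairs at distance $d$, and for $d>D$ they fall into classes of size $2^{d}$. By Lemmas~\ref{lem:rank} and~\ref{lem:scheme},
\begin{equation}\label{eq:rate}
R\leq2K\sum_{d=D+1}^{m}\frac{\binom{m}{d}(q-1)^{d}}{q^{m}}\cdot\frac{V\big(d,\lfloor(d-D-1)/2\rfloor\big)}{2^{d}}.
\end{equation}
The first fraction is the probability that exactly $d$ of the $\xi_{i}$ are nonzero. Given this event, their signs are uniform and independent. If $w$ of them are negative, the sum is $d-2w$, and it exceeds $D$ exactly when $w\leq\lfloor(d-D-1)/2\rfloor$. The sum in (\ref{eq:rate}) is therefore $\tau_{q}(m,D)$. The last inequality of the theorem is Hoeffding's inequality, since the $\xi_i$ have mean zero and lie in $[-1,1]$.
\end{proof}

\begin{rmk}\label{rmk:codes}
By (\ref{eq:distance}), the all-ones matrix fits a subset of a $d$-dimensional class if and only if its labels form a binary code of minimum distance at least $d-D$. This is how the classes are delivered in \cite{AMS,WPCWC}. When $D\leq(1/2-\eta)d$ for a fixed $\eta>0$, the Plotkin bound limits such a code to $O(1/\eta)$ words. In contrast, our delivery serves on average at least
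\begin{equation*}
\frac12\cdot\frac{2^{d}}{V\big(d,\lfloor(d-D-1)/2\rfloor\big)}
\end{equation*}
pairs of the class per transmission. This is half of the sphere-packing bound for the same codes, and it is exponential in $d$ for every fixed positive ratio $D/d$.
\end{rmk}

\begin{example}
Take $q=2$, $m=4$ and $D=1$, so that $K=F=16$ and $Z=5$. The classes are listed in Table~\ref{tab:example}.
\begin{table}[!htbp]
\caption{The color classes for $K=F=16$ and $Z=5$}\label{tab:example}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
dimension & number of classes & XORs per class using codes & XORs per class using (\ref{eq:split})\\
\hline
$2$ & $24$ & $1$ & $1$\\
\hline
$3$ & $8$ & $2$ & $2$\\
\hline
$4$ & $1$ & $8$ & $6$\\
\hline
\end{tabular}
\end{table}

In the class of dimension $4$, user $v$ wants the packet $w_{v}=W_{d_{v}}^{(\bar v)}$, where $\bar v$ is the complement of $v$. The six transmissions are
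\begin{equation*}
\bigoplus_{v}w_{v},\qquad\bigoplus_{v:\,v_{j}=1}w_{v}\quad(1\leq j\leq4),\qquad\bigoplus_{v:\,|v|\in\{2,3\}}w_{v}.
\end{equation*}
User $0000$, for instance, adds all six and obtains $w_{0000}\oplus\bigoplus_{|v|\geq3}w_{v}$. It has stored the five unwanted packets, because their indices $\bar v$ have weight at most $1$. The side information graph of this class is the Clebsch graph, for which this saving is known from guessing games \cite{CDR}.
\end{example}

\subsection{Schemes for every cache exponent}
We now choose the parameters and remove the restriction $K=F=q^{m}$. This gives our main result.

\begin{thm}\label{thm:main}
Let $K\geq F\geq2$ and $N\geq1$ be integers, and let $0<\alpha\leq1$. There is a coded caching scheme with $K$ users, $N$ files, subpacketization $F$, uncoded placement and binary linear delivery, in which every user stores at most $F^{\alpha}$ packets of each file and
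\begin{equation*}
R\leq9K\cdot F^{-c(\alpha)},\qquad\text{where}\quad c(\alpha)=\frac{\alpha^{2}}{18\ln(10/\alpha)}.
\end{equation*}
\end{thm}
\begin{proof}
Put
\begin{equation*}
\theta=\frac{\alpha}{3},\qquad q=\Big\lceil\frac{9}{\alpha}\Big\rceil,\qquad m=\lfloor\log_{q}F\rfloor,\qquad D=\lfloor\theta m\rfloor.
\end{equation*}
Then $e/\theta<q\leq10/\alpha$. Consequently
\begin{equation}\label{eq:gain}
F^{c(\alpha)}\leq\exp\Big(\frac{\theta^{2}}{2}\log_{q}F\Big)\leq\exp\Big(\frac{\theta^{2}(m+1)}{2}\Big).
\end{equation}
If $\theta m<1$, the right side is at most $e^{(\theta+\theta^{2})/2}<9$. In this case it is enough to leave the caches empty and send all requested files. From now on assume $\theta m\geq1$, which implies $1\leq D<m$.

Let $Q=q^{m}$, so that $Q\leq F<qQ$. Divide the users into $\lceil K/Q\rceil\leq2K/Q$ groups of size $Q$, and divide the packet indices into $\lceil F/Q\rceil\leq\min\{q,2F/Q\}$ blocks of size $Q$. An incomplete block is filled with zero packets, and an incomplete group with dummy users who request an all-zero file. These are known to everybody and need no storage. Identify each group and each block with $\{0,\ldots,q-1\}^{m}$. Run the cube scheme with parameters $(q,m,D)$ separately for every pair consisting of a group and a block.

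We first bound the cache. Since $\theta<1$ and $D\leq\theta m$,
\begin{equation*}
\sum_{i=0}^{D}\binom{m}{i}\leq\theta^{-\theta m}(1+\theta)^{m}\leq\Big(\frac{e}{\theta}\Big)^{\theta m}\leq q^{\theta m}.
\end{equation*}
So a user stores at most $q^{2\theta m}$ packets from each block of a file. There are at most $q\leq q^{\theta m}$ blocks, and the total is at most $q^{3\theta m}=Q^{\alpha}\leq F^{\alpha}$.

Next, by Theorem~\ref{thm:cube} and $D+1>\theta m$, each run sends at most $2Q^{2}e^{-\theta^{2}m/2}$ packets. Using (\ref{eq:gain}) and $\theta\leq1/3$, we obtain
\begin{equation*}
R\leq\frac1F\cdot\frac{2K}{Q}\cdot\frac{2F}{Q}\cdot2Q^{2}e^{-\theta^{2}m/2}
=8Ke^{-\theta^{2}m/2}\leq8e^{1/18}KF^{-c(\alpha)}\leq9KF^{-c(\alpha)}.\qedhere
\end{equation*}
\end{proof}

Taking $F=K$ and combining Theorem~\ref{thm:main} with Theorem~\ref{thm:known}, we find that linear subpacketization imposes no additional condition for a polynomial gain.

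\begin{cor}
Let $K\to\infty$, $N\geq K$ and $M/N=t/K$ for an integer $1\leq t\leq K$. Under uncoded placement the following are equivalent: a polynomial gain is achievable with some subpacketization; it is achievable with $F=K$; and $t=K^{\Omega(1)}$.
\end{cor}

Since $\alpha$ may depend on $K$, the gain can tend to infinity with even smaller caches.

\begin{cor}\label{cor:subpoly}
Let $\ln K\geq100$ and $1\leq A\leq\sqrt{\ln K/\ln\ln K}$. There is a scheme with uncoded placement and
\begin{equation*}
F=K,\qquad Z\leq\exp\big(A\sqrt{\ln K\,\ln\ln K}\big),\qquad R\leq9Ke^{-A^{2}/18}.
\end{equation*}
\end{cor}
\begin{proof}
Take $\alpha=A\sqrt{\ln\ln K/\ln K}$ in Theorem~\ref{thm:main}. Then $10/\alpha\leq10\sqrt{\ln K}\leq\ln K$, and so $c(\alpha)\ln K\geq A^{2}/18$.
\end{proof}

The constants in Theorem~\ref{thm:main} were chosen for simplicity. For moderate $\alpha$ the binary alphabet gives a better exponent.

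\begin{cor}\label{cor:binary}
Let $K=2^{m}$ with $m\geq1$, and let $0<\theta<1/2$. There is a scheme with uncoded placement, $F=K$, $Z\leq K^{\alpha}$ and $R\leq2K^{\beta}$, where
\begin{equation*}
\alpha=H(\theta),\qquad\beta=2H\Big(\frac{1-\theta}{2}\Big)-1.
\end{equation*}
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:cube} with $q=2$ and $D=\lfloor\theta m\rfloor$. Now $\xi_{i}+1$ is distributed as the sum of two fair bits, so $\tau_{2}(m,D)=4^{-m}V(2m,m-D-1)$. Both bounds follow from the standard inequality $V(n,r)\leq2^{nH(\rho)}$ for $r\leq\rho n$ and $\rho\leq1/2$.
\end{proof}

Table~\ref{tab:exponents} gives some values. The first column lies in the range $\alpha<1/3$ excluded for PDAs by Theorem~\ref{thm:barrier}. The last may be compared with the numerical example in \cite[Section 2.2]{AMS}, where $\alpha$ and $\beta$ are both about $0.942$.
\begin{table}[!htbp]
\caption{Exponents in Corollary~\ref{cor:binary}, rounded up}\label{tab:exponents}
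\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\theta$ & $0.06$ & $0.11$ & $0.25$ & $0.35$\\
\hline
cache exponent $\alpha$ & $0.328$ & $0.500$ & $0.812$ & $0.935$\\
\hline
rate exponent $\beta$ & $0.995$ & $0.983$ & $0.909$ & $0.820$\\
\hline
\end{tabular}
\end{table}

\section{Optimality of the delivery}\label{optimal}
Our delivery is linear and never mixes different color classes. For the binary placement these two restrictions cost at most a factor of two. The proof is the acyclic subgraph argument of \cite{BBJK}.

\begin{thm}\label{thm:converse}
Let $q$ be even and $N\geq K$. With the placement of Definition~\ref{def:cube}, every zero-error delivery has $R\geq K\tau_{2}(m,D)$. In particular, for $q=2$ the optimal rate $R^{*}$ of this placement satisfies
\begin{equation*}
2^{-m}V(2m,m-D-1)\leq R^{*}\leq2^{1-m}V(2m,m-D-1).
\end{equation*}
\end{thm}
\begin{proof}
Let the demands be distinct. For a word $x$, let $\wt(x)$ be the number of positions $i$ with $x_{i}\geq q/2$, and put
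\begin{equation*}
\mathcal{A}=\{(x,y)\in X\times Y:\wt(y)-\wt(x)>D\}.
\end{equation*}
For independent uniform $x$ and $y$, each position contributes to $\wt(y)-\wt(x)$ the difference of two independent fair bits. Hence $|\mathcal{A}|=K^{2}\tau_{2}(m,D)$.

Set all packets of the library to zero except the packets $W_{d_{x}}^{(y)}$ with $(x,y)\in\mathcal{A}$, which are arbitrary. We show by induction on $\wt(x)$ that the broadcast alone determines $W_{d_{x}}$. Suppose that user $x$ stores one of the arbitrary packets, say $W_{d_{x'}}^{(y')}$ with $(x',y')\in\mathcal{A}$. Then $\dist(x,y')\leq D$, and so
\begin{equation*}
\wt(x')<\wt(y')-D\leq\wt(x).
\end{equation*}
By induction, this packet is already determined; if $\wt(x)=0$, there is no such packet. Thus the whole cache of $x$ is determined, and its decoder returns $W_{d_{x}}$.

The broadcast therefore determines $|\mathcal{A}|$ arbitrary packets, which gives $RF\geq|\mathcal{A}|$. The upper bound for $q=2$ is Theorem~\ref{thm:cube}, with the value of $\tau_{2}(m,D)$ computed in the proof of Corollary~\ref{cor:binary}.
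\end{proof}

\section{Conclusion}\label{conclusion}
We have shown that with uncoded placement and $F=K$, storing $K^{\alpha}$ packets of each file gives a polynomial gain for every fixed $\alpha\in(0,1]$. For $\alpha<1/3$ this is out of reach of PDAs and rainbow schemes. It becomes possible once a user is allowed to combine many transmissions in order to decode one packet.

Our gain exponent has order $\alpha^{2}/\log(1/\alpha)$ as $\alpha\to0$, whereas Theorem~\ref{thm:known} allows an exponent up to $\alpha$. By Theorem~\ref{thm:converse}, a better delivery for the binary cube placement cannot close this gap.
\begin{ques}
Is there an absolute constant $c>0$ such that, for every fixed $\alpha\in(0,1)$ and all large $K$, some scheme with uncoded placement, $N\geq K$, $F=K$ and $Z\leq K^{\alpha}$ has rate at most $K^{1-c\alpha}$?
\end{ques}

We also do not know whether the cache size in Corollary~\ref{cor:subpoly} can be reduced substantially.
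\begin{ques}
For uncoded placement, $N\geq K$ and $F=K$, how slowly can $Z$ grow if the rate is to be $o(K)$?
\end{ques}

\end{document}
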